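\documentclass{article}

\usepackage[dvipsnames]{xcolor}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\hypersetup{linktocpage=true,colorlinks=true,linkcolor=RoyalBlue,urlcolor=RoyalBlue,citecolor=Green}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem*{dfnbis}{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\boldsymbol{x}}
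\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Frag}{\mathrm{Frag}}
\newcommand{\LaMed}{\textnormal{\textsc{LaMed}}}
\newcommand{\QrWm}{\textnormal{\textsc{QrWm}}}
\newcommand{\QrLWm}{\textnormal{\textsc{QrLWm}}}

\title{Strategy-Proofness of Medians in Metric and \\ Wasserstein Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether probability measures can be aggregated in a way that resists outliers and gives their providers no reason to lie. For the $W_p$-metric with $1<p<+\infty$, this is possible on the real line, and we prove that it is impossible in every higher dimension. No strategy-proof aggregator can keep bounded the effect of one dissenting input on an otherwise unanimous population. The obstruction is present in every Wasserstein ball, and needs no continuity, symmetry or efficiency assumption. We then show that robustness costs only a constant factor in incentives. Every metric space carries a deterministic median with breakdown point $1/2$ for which no lie, individual or collective, divides the distance of all the liars to the aggregate by more than a universal constant. One can take $19$ in compact spaces and $167$ in general, whereas the geometric median admits no such constant even in Euclidean spaces.
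\end{abstract}

\tableofcontents

\section{Introduction}

Forecasters, voters and participants in a federated computation often report a probability distribution, and these reports must then be merged into one. The Wasserstein barycenter \cite{AC11} does this in a geometrically meaningful way, but one corrupted report can drag it arbitrarily far. This has motivated the study of Wasserstein medians \cite{CCE24,YSG25} and of Huber-type barycenters \cite{CG26}. Most recently, Bonnet-Weill, Tacchi-B\'enard and Zaupa \cite{BTZ26} constructed quadratically regularized Wasserstein medians that are \emph{resilient} in the sense of \cite{AGHV24}, so that the influence of a group of inputs is controlled by a power of its weight.

Such guarantees limit the harm done by an attacker. They do not say whether an ordinary participant, who merely wants the aggregate to be close to their own measure, is better off telling the truth. An aggregator for which this is always the case is called \emph{strategy-proof}. On the real line, the median is both robust and strategy-proof \cite{Mou80}. In Euclidean spaces the same holds for coordinatewise medians, which are essentially the only examples under natural side conditions \cite{KR84,Jia26}. The geometric median behaves very differently: El-Mhamdi, Farhadkhani, Guerraoui and Hoang \cite{EFGH23} showed that a participant can divide their distance to it by an arbitrarily large factor. As pointed out in \cite{BTZ26}, linearized Wasserstein medians inherit this defect. It is natural to wonder whether a better choice of median would remove it, and if not, whether the profit from lying can at least be bounded.

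We answer both questions. In dimension two and above, the defect cannot be removed, because the geometry of the Wasserstein space itself rules out robust strategy-proof aggregators. On the other hand, the profit from lying can be bounded by a universal constant, in every metric space. The aggregator that achieves this is easiest to describe when the space $(\cX,\dist)$ is compact. Starting from any point $z_0$, choose $z_j$ at maximal distance $\delta_j$ from $\{z_0,\ldots,z_{j-1}\}$, for as long as $\delta_j>0$, and set $\delta_0:=+\infty$.

\begin{dfnbis}[Last-approved median in a compact space]
A point $x\in\cX$ \emph{approves} the candidate $z_j$ if
\begin{equation*}
\dist(x,z_j)\leq\tfrac43\,\delta_j \qquad\text{and}\qquad \dist(x,z_j)\leq 2\,\dist(x,z_k)\quad\text{for all } k<j.
\end{equation*}
If a strict majority of the inputs coincide, their common value is the \emph{last-approved median}. Otherwise, it is the last candidate approved by a strict majority of the inputs.
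\end{dfnbis}

Our results are related to several parts of social choice theory. The theorems of Gibbard \cite{Gib73}, Satterthwaite \cite{Sat75} and Zhou \cite{Zho91} use rich families of preferences, whereas here a preference is determined by its peak. For distance preferences, the closest impossibility result is that of Schummer and Vohra \cite{SV02}, by which surjective strategy-proof rules on a circle are dictatorial. See also \cite{CPS16} for the sphere, under stronger axioms. These results cannot be applied by restricting an aggregator to a subset of the Wasserstein space, since nothing forces the aggregate to stay in that subset. Positive results for distributions are known on the line \cite{LV22} and for the total variation distance on a finite set \cite{FPPV21}. Multiplicative relaxations of strategy-proofness were studied for the geometric median of a large random population in \cite{EFGH23}, and for two facilities in \cite{FHP25}. Finally, Filtser and Filtser \cite{FF21} proved that in every metric space there is a point which no majority can improve upon by more than a constant factor. Our median selects such a point in a way that also controls the lies of minorities.

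\paragraph{Contribution.} The results of this article are the following.
\begin{enumerate}
\item[$\diamond$] In every metric space and for all weights, the last-approved median has breakdown point $1/2$, approximates the Fr\'echet median objective within a constant factor, and has bounded strategic gain, even against coalitions (Theorem \ref{thm:Universal}). To our knowledge, no deterministic rule with these properties was known in Wasserstein spaces or in general metric spaces.
\item[$\diamond$] For $d\geq2$ and $1<p<+\infty$, no aggregator on $\cP_p(\R^d)$ is both strategy-proof and robust to a single input, whatever the number of inputs. This remains true in any ball, for any dense class of inputs, and when small errors are allowed in both requirements (Theorem \ref{thm:Impossible} and Corollary \ref{cor:Impossible}).
\item[$\diamond$] Both the dimension threshold and the form of this statement are necessary. For $d=1$, the regularized $W_1$-median of \cite{BTZ26} is strategy-proof. For $p=2$ and every $d$, there is a symmetric, exact and strategy-proof aggregator of two measures, so that no dictatorship theorem holds (Section \ref{section:Examples}).
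\end{enumerate}

\section{Preliminaries and elementary results}

We first fix our notation, and introduce the quantities that measure incentives and robustness.

\subsection{Optimal transport and ultralimits}

Given a closed convex set $\Omega\subset\R^d$ and $p\in[1,+\infty)$, we write $\cP_p(\Omega)$ for the probability measures on $\Omega$ with finite $p$-th moment. This is a geodesic space for the metric
\begin{equation*}
W_p(\mu,\nu):=\min\big\{\|X-Y\|_{L^p}\;\big|\;\Law(X)=\mu,\ \Law(Y)=\nu\big\},
\end{equation*}
and it is compact when $\Omega$ is. Finitely supported measures are dense in it, and couplings that share a marginal can be glued along that marginal. We refer to \cite[Chapters 5--7]{AGS08} for these facts.

We fix a nonprincipal ultrafilter $\cU$ on $\N$. The \emph{ultralimit} of pointed metric spaces $(\cX_N,\dist_N,o_N)$ is the set of sequences $(x_N)$ with $\sup_N\dist_N(x_N,o_N)<+\infty$, endowed with the distance $\lim_{\cU}\dist_N(x_N,y_N)$. Sequences at distance zero are identified, and the class of $(x_N)$ is written $[x_N]$. When all the $\cX_N$ equal a given Banach space, the ultralimit is a Banach space called its \emph{ultrapower}, and it inherits uniform convexity and uniform smoothness \cite{Hei80}. For $1<p<+\infty$, the space $L^p([0,1],\R^d)$ has both properties, by \cite{Day41} and duality.

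\subsection{Aggregators and their incentives}

Let $(\cX,\dist)$ be a nonempty metric space and $\cD\subset\cX$ a set of admissible inputs. By an \emph{aggregator} we mean any map $F:\cD^n\to\cX$. It is \emph{exact} if $F(x,\ldots,x)=x$ for all $x\in\cD$. We write $(y,\bx_{-i})$ for the profile obtained from $\bx\in\cD^n$ by replacing its $i$-th entry with $y$.

\begin{dfn}[Regret and strategic gain]
The \emph{regret} $\Reg(F)\in[0,+\infty]$ and the \emph{strategic gain} $\Gain(F)\in[1,+\infty]$ are the infima of the numbers $\eta\geq0$ and $K\geq1$ such that, respectively,
\begin{equation*}
\dist(x_i,F(\bx))\leq\dist(x_i,F(y,\bx_{-i}))+\eta \qquad\text{and}\qquad \dist(x_i,F(\bx))\leq K\,\dist(x_i,F(y,\bx_{-i}))
\end{equation*}
for all $\bx\in\cD^n$, $y\in\cD$ and $1\leq i\leq n$. We say that $F$ is \emph{strategy-proof} if $\Reg(F)=0$, or equivalently if $\Gain(F)=1$.

We say that $F$ has \emph{coalitional gain at most $K$} if for every nonempty $I\subset\{1,\ldots,n\}$ and all profiles $\bx,\by$ that agree outside $I$, there is an $i\in I$ with $\dist(x_i,F(\bx))\leq K\,\dist(x_i,F(\by))$. This implies $\Gain(F)\leq K$.
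\end{dfn}

\begin{dfn}[Fragility]
The \emph{fragility} of $F$ is the largest effect of one input on a consensus,
\begin{equation*}
\Frag(F):=\sup\Big\{\dist\big(x,F(y,\bx_{-i})\big)\;\Big|\;x,y\in\cD,\ \bx=(x,\ldots,x),\ 1\leq i\leq n\Big\}.
\end{equation*}
\end{dfn}

The condition $\Frag(F)=0$ is known in social choice as the absence of veto power, and it is the weakest form of the exact fit property of robust statistics. Any estimate that bounds the distance from the aggregate to $n-1$ honest inputs in terms of their diameter implies $\Frag(F)<+\infty$.

\begin{ex}[Medians have zero fragility]
\label{ex:Medians}
Take $n\geq3$ equal weights. By the triangle inequality, the Fr\'echet median for any metric has zero fragility. Next, consider the regularized linearized median $\QrLWm_L(\bnu\,|\,\nu_0)$ of \cite{BTZ26}. It is the image of the absolutely continuous anchor $\nu_0$ under the minimizer of
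\begin{equation*}
T\longmapsto\frac1L\|T-\Id\|_{L^2(\nu_0)}^2+\frac1n\sum_{i=1}^n\|T-T_i\|_{L^2(\nu_0)},
\end{equation*}
where $T_i$ is the Brenier map from $\nu_0$ to $\nu_i$. If $n-1$ inputs equal $\nu$ and $\frac2LW_2(\nu_0,\nu)+\frac1n\leq\frac{n-1}n$, the subdifferential at their common Brenier map contains $0$. Hence $\QrLWm_L$ has zero fragility on the $W_2$-ball of radius $L/6$ around $\nu_0$. Its regret is at most $L/n$, by the Lipschitz resilience proved in \cite{BTZ26}.
\end{ex}

\begin{lem}[Moving several inputs to the same point]
\label{lem:Switch}
If $\by$ is obtained from $\bx\in\cD^n$ by replacing $k\geq1$ entries with the same point $z\in\cD$, then
\begin{equation*}
\dist(z,F(\by))\leq\dist(z,F(\bx))+k\,\Reg(F).
\end{equation*}
If $\Gain(F)$ is finite, then also $\dist(z,F(\by))\leq\Gain(F)^k\,\dist(z,F(\bx))$.
\end{lem}

\begin{proof}
Replace the entries one at a time, regarding $z$ as the true input and the old entry as a lie.
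\end{proof}

\section{Medians with bounded strategic gain in metric spaces}

In this section, we construct the last-approved median in an arbitrary metric space and establish its properties. The inputs carry weights $\blambda$ in the probability simplex $\Delta^n$. A \emph{majority} is a set of indices of total weight greater than $1/2$, so that any two majorities intersect. All balls $B(\bar x,\rho)$ are closed.

\begin{thm}[Universal medians with bounded strategic gain]
\label{thm:Universal}
Let $(\cX,\dist)$ be a nonempty metric space. Set $(C,K):=(9,19)$ if $\cX$ is compact, and $(C,K):=(51,167)$ otherwise. For every $n\geq1$ and $\blambda\in\Delta^n$, there is an aggregator $\LaMed^{\blambda}:\cX^n\to\cX$, whose value depends only on the measure $\sum_i\lambda_i\delta_{x_i}$, with the following properties.
\begin{enumerate}
\item[$(a)$] If the inputs of a majority lie in $B(\bar x,\rho)$, where $\rho\geq0$, then $\LaMed^{\blambda}(\bx)\in B(\bar x,C\rho)$.
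\item[$(b)$] It has coalitional gain at most $K$.
\item[$(c)$] For all $\bx\in\cX^n$ and $z\in\cX$, one has $\sum_i\lambda_i\,\dist(x_i,\LaMed^{\blambda}(\bx))\leq(2C+1)\sum_i\lambda_i\,\dist(x_i,z)$.
\end{enumerate}
\end{thm}

By $(a)$, a majority that agrees on a point obtains it, and inputs of total weight less than $1/2$ cannot send the aggregate to infinity. The theorem applies to $(\cP_p(\Omega),W_p)$ for every $p\geq1$, with constants that depend neither on $p$ nor on the dimension.

\subsection{Rankings of a metric space}

The construction rests on an ordered family of candidates, which runs from coarse scales to fine ones.

\begin{dfn}[Rankings and approval]
\label{def:Ranking}
Consider a subset $\cZ\subset\cX$ with a total order $\prec$ and a first element $o$, together with a function $r:\cZ\to(0,+\infty]$ such that $r(o)=+\infty$. We say that $x\in\cX$ \emph{approves} $w\in\cZ$ if
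\begin{equation}
\label{eq:Approval}
\dist(x,w)\leq r(w)\qquad\text{and}\qquad\dist(x,w)\leq2\,\dist(x,v)\quad\text{for all }v\prec w.
\end{equation}
In particular, every point approves $o$. Given $a,b\geq1$, we call $(\cZ,\prec,r)$ an \emph{$(a,b)$-ranking} if the following hold.
\begin{enumerate}
\item[$(i)$] One has $r(w)\leq a\,\dist(v,w)$ whenever $v\prec w$.
\item[$(ii)$] For all $\bar x\in\cX$ and $\rho>0$, some $v\in\cZ\cap B(\bar x,b\rho)$ is approved by every point of $B(\bar x,\rho)$.
\item[$(iii)$] Every nonempty subset of $\cZ$ on which $\inf r>0$ has a last element.
\end{enumerate}
\end{dfn}

Rankings can be built from two classical tools, the farthest-point traversal \cite{Gon85} and nested nets.

\begin{prop}[Existence of rankings]
\label{prop:Ranking}
Every nonempty compact metric space has a $(4/3,3)$-ranking, and every nonempty metric space has a $(13/6,24)$-ranking.
\end{prop}

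\begin{proof}
Suppose that $\cX$ is compact, and let $(z_j)$ and $(\delta_j)$ be as in the Introduction. Order the points by their index and put $r(z_j):=\frac43\delta_j$. Property $(i)$ is immediate. By compactness, either the sequence is finite and exhausts $\cX$, or $\delta_j\to0$. This gives $(iii)$ and shows that the sequence is dense. For $(ii)$, let $v=z_j$ be its first point in $B(\bar x,3\rho)$, where we may assume $j\geq1$. All its predecessors are at distance more than $3\rho$ from $\bar x$, so that $\delta_j>3\rho$. Each $x\in B(\bar x,\rho)$ therefore satisfies $\dist(x,v)\leq4\rho<r(v)$, and $\dist(x,z_k)>2\rho$ for $k<j$. Hence $x$ approves $v$.

Now let $\cX$ be arbitrary, and fix $o\in\cX$. Call a set \emph{$s$-separated} if its distinct points are at distance at least $s$. Let $N_0$ be a maximal $1$-separated set containing $o$. For $k\geq1$, let $N_k$ be a maximal $2^{-k}$-separated set containing $N_{k-1}$. For $k\leq-1$, let $N_k$ be a maximal $2^{-k}$-separated subset of $N_{k+1}$ containing $o$. These sets increase with $k$. Maximality, together with a downward induction for $k<0$, gives
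\begin{equation}
\label{eq:Covering}
\dist(x,N_k)<2^{1-k}\qquad\text{for all }x\in\cX\text{ and }k\in\Z.
\end{equation}
Put $\cZ:=\bigcup_kN_k$. Each $w\in\cZ\setminus\{o\}$ has a finite \emph{level} $k(w):=\min\{k\,|\,w\in N_k\}$, and we set $r(w):=\frac{13}6\,2^{-k(w)}$. We place $o$ first, order the other points by increasing level, and order each level by the reverse of a well-ordering. All predecessors of $w$ belong to $N_{k(w)}$, which gives $(i)$. On a set where $\inf r>0$ the levels are bounded above, which gives $(iii)$.

To prove $(ii)$, choose $k$ so that $s:=2^{-k}$ satisfies $6\rho<s\leq12\rho$, and let $\delta:=\dist(\bar x,N_k)$. By \eqref{eq:Covering}, we have $\delta<2s$. We claim that some $v\in N_k$ satisfies $\dist(\bar x,v)<2s$ and
\begin{equation}
\label{eq:Nearest}
\dist(x,v)\leq2\,\dist(x,v')\qquad\text{for all }x\in B(\bar x,\rho)\text{ and }v'\in N_k\setminus\{v\}.
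\end{equation}
If $\delta\leq3\rho$, we can choose $v$ with $\dist(\bar x,v)\leq\frac23s-\rho$, since this number exceeds $3\rho$. Then $\dist(x,v)\leq\frac23s$, and $\dist(x,v')\geq\frac13s$ by separation. If $\delta>3\rho$, we can choose $v$ with $\dist(\bar x,v)<\min\{2s,2\delta-3\rho\}$. Then $\dist(x,v)\leq2(\delta-\rho)\leq2\,\dist(x,v')$. This proves the claim.

Finally, $\dist(\bar x,v)\leq24\rho$, and $\dist(x,v)\leq2s+\rho\leq\frac{13}6s\leq r(v)$ for all $x\in B(\bar x,\rho)$. The predecessors of $v$ lie in $N_k$, so \eqref{eq:Nearest} shows that every such $x$ approves $v$.
\end{proof}

\subsection{The last-approved median}

\begin{dfn}[Last-approved median]
Fix a ranking of $\cX$. A profile $\bx\in\cX^n$ is \emph{decided} if the inputs of some majority coincide, and $\LaMed^{\blambda}(\bx)$ is then their common value. Otherwise, $\LaMed^{\blambda}(\bx)$ is the last element of $\cZ$ that is approved by the inputs of a majority.
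\end{dfn}

This last element exists. Indeed, $o$ is always approved by a majority. In an undecided profile, a candidate $w$ approved by a majority is approved by two distinct input points, so that $2r(w)\geq\min\{\dist(x_i,x_j)\,|\,x_i\neq x_j\}>0$. Definition \ref{def:Ranking}-$(iii)$ then applies.

\begin{proof}[Proof of Theorem \ref{thm:Universal}]
We write $F:=\LaMed^{\blambda}$ for an $(a,b)$-ranking, and prove the statements with
\begin{equation*}
C=2b+3\qquad\text{and}\qquad K=1+\tfrac32\,a\,C.
\end{equation*}
The announced constants then follow from Proposition \ref{prop:Ranking}.

We begin with $(a)$. Let $S$ be a majority whose inputs lie in $B(\bar x,\rho)$. If $\bx$ is decided, the deciding majority meets $S$, and so $F(\bx)\in B(\bar x,\rho)$. Otherwise $\rho>0$, and the candidate $v$ given by Definition \ref{def:Ranking}-$(ii)$ is approved by a majority. Hence $v\preceq F(\bx)$. The majority approving $F(\bx)$ contains some $i\in S$, and \eqref{eq:Approval} yields
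\begin{equation*}
\dist(\bar x,F(\bx))\leq\rho+2\,\dist(x_i,v)\leq(2b+3)\rho.
\end{equation*}

We turn to $(b)$. Let $\bx$ and $\by$ agree outside a nonempty set $I$, and put
\begin{equation*}
m:=F(\bx),\qquad w:=F(\by),\qquad D:=\max_{i\in I}\dist(x_i,w).
\end{equation*}
It is enough to find a majority $S$ such that
\begin{equation}
\label{eq:Cluster}
x_i\in B\big(w,\tfrac32aD\big)\qquad\text{for all }i\in S.
\end{equation}
Indeed, $(a)$ then gives $\dist(w,m)\leq\frac32aCD$, and an index $i\in I$ that attains $D$ satisfies $\dist(x_i,m)\leq KD$. If $\by$ is decided, its deciding majority satisfies \eqref{eq:Cluster}. We may thus assume that $\by$ is undecided, and we let $S$ be a majority that approves $w$ in $\by$.

Suppose first that $x_i$ does not approve $w$ for some $i\in I$. One possibility is that $r(w)<D$. The other is that some $v\prec w$ satisfies $\dist(x_i,v)<D/2$, in which case $r(w)\leq a\,\dist(v,w)\leq\frac32aD$. In both cases, $r(w)\leq\frac32aD$. Now $\dist(x_j,w)\leq r(w)$ for $j\in S\setminus I$, and $\dist(x_j,w)\leq D$ for $j\in S\cap I$. Hence \eqref{eq:Cluster} holds.

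Suppose next that $x_i$ approves $w$ for all $i\in I$. Here we argue directly. If $\bx$ is decided, its deciding majority must meet $I$, because $\by$ is undecided. Then $\dist(x_i,m)=0$ for some $i\in I$. If $\bx$ is undecided, then $w\preceq m$, because $S$ also approves $w$ in $\bx$. There is nothing to prove if $w=m$. If $w\prec m$, then $m$ is approved by a majority in $\bx$ but not in $\by$. Hence $x_i$ approves $m$ for some $i\in I$, and $\dist(x_i,m)\leq2\,\dist(x_i,w)$ by \eqref{eq:Approval}. This proves $(b)$.

For $(c)$, let $J:=\sum_i\lambda_i\,\dist(x_i,z)$. The inputs outside $B(z,2J)$ have total weight less than $1/2$. Thus $\dist(z,F(\bx))\leq2CJ$ by $(a)$, and the triangle inequality concludes the proof.
\end{proof}

\begin{rem}[On the constants in Theorem \ref{thm:Universal}]
We do not know the best value of $K$, but it is at least $2$, as the following example from \cite{FF21} shows. Place three equally weighted inputs at equal distances on a circle of length $3$. Wherever the aggregate lies, two of them are at distances $1-t$ and $1+t$ from it, for some $t\in[0,1/2]$. They form a majority, and can halve both distances by agreeing on a point of the arc between them. Some loss against coalitions is unavoidable even in the Euclidean plane, where exact rules that no coalition can manipulate are dictatorial \cite{TYZ20}. We also stress that Theorem \ref{thm:Universal} is an existence result: $\LaMed$ is in general discontinuous, and we make no claim about the cost of computing it.
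\end{rem}

With equal weights, H\"older resilience with constant $L$ and exponent $\alpha$ requires that one input move the aggregate by at most $Ln^{-\alpha}$. We close this section by showing that this property cannot be added to Theorem \ref{thm:Universal}. The argument is a discrete version of the winding obstruction of Chichilnisky \cite{Chi80}.

\begin{prop}[Bounded gain excludes resilience on the circle]
Let $\cX=\R/\Z$, and let $F:\cX^n\to\cX$ be exact with $\Gain(F)<+\infty$. Then there are two profiles that differ in one entry and whose aggregates are at distance at least $1/4$.
\end{prop}

\begin{proof}
Suppose not. To each move $\bx\to\by$ that changes at most one entry, attach the representative of $F(\by)-F(\bx)$ in $(-1/4,1/4)$. The sum of these numbers along a closed walk is an integer, so it vanishes if the walk has length at most four. Therefore the sum along a walk is unchanged when we swap consecutive moves of different entries, or merge consecutive moves of the same entry. These operations reduce any closed walk to a constant one, so the sum vanishes along all closed walks.

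Now take an integer $M>4\,\Gain(F)^n$. For $k=0,\ldots,M-1$, pass from the consensus at $k/M$ to the consensus at $(k+1)/M$, one entry at a time. By Lemma \ref{lem:Switch}, the aggregate stays at distance less than $1/4$ from $(k+1)/M$ during this stage, which thus contributes $1/M$. The sum along the resulting closed walk equals $1$, a contradiction.
\end{proof}

\section{Manipulability of robust aggregators in Wasserstein spaces}

In this section, we prove that the strategic gain of a robust aggregator of measures cannot be brought down to $1$ in dimension two or more.

\begin{thm}[Strategy-proofness is incompatible with robustness]
\label{thm:Impossible}
Let $d\geq2$, $p\in(1,+\infty)$ and $n\geq1$. Let $\Omega\subset\R^d$ be closed and convex with nonempty interior, and let $\cD\subset\cP_p(\Omega)$ be dense in some open ball of $(\cP_p(\Omega),W_p)$. Then there exists $\varepsilon>0$ such that
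\begin{equation*}
\Reg(F)+\Frag(F)\geq\varepsilon
\end{equation*}
for every aggregator $F:\cD^n\to\cP_p(\Omega)$.
\end{thm}

For instance, $\cD$ may consist of the smooth densities, or of the empirical measures, in an arbitrarily small ball around an anchor. Hence the manipulability of the medians in Example \ref{ex:Medians} cannot be cured by any modification that keeps their fragility equal to zero on some ball.

\begin{cor}[Unbounded fragility and nontrivial gain]
\label{cor:Impossible}
Let $d$, $p$, $n$ and $\Omega$ be as in Theorem \ref{thm:Impossible}.
\begin{enumerate}
\item[$(a)$] Every aggregator $F:\cP_p(\R^d)^n\to\cP_p(\R^d)$ with finite regret satisfies $\Frag(F)=+\infty$. In particular, this holds for every strategy-proof aggregator.
\item[$(b)$] There exists $\kappa>1$ such that every $F:\cP_p(\Omega)^n\to\cP_p(\Omega)$ with $\Frag(F)=0$ satisfies $\Gain(F)\geq\kappa$.
\end{enumerate}
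\end{cor}

\begin{proof}
Conjugating $F$ by dilations of $\R^d$ multiplies its regret and its fragility by any prescribed positive factor. They cannot both be finite by Theorem \ref{thm:Impossible}, which proves $(a)$.

For $(b)$, we may assume that $K:=\Gain(F)\leq2$. Let $\cD$ be a ball of radius $1$, and let $\bnu\in\cD^n$. Denote by $e_j$ the distance from $\nu_j$ to $F(\nu_1,\ldots,\nu_j,\nu_1,\ldots,\nu_1)$. Then $e_1=0$ and $e_j\leq2(2+e_{j-1})$, so that $e_n\leq2^{n+1}-4$. It follows that $W_p(\nu_i,F(\bnu))\leq2^{n+1}$ for all $i$. The regret of $F$ on $\cD^n$ is thus at most $(K-1)2^{n+1}$, and it is at least $\varepsilon$ by Theorem \ref{thm:Impossible}.
\end{proof}

The idea behind Theorem \ref{thm:Impossible} is as follows. Rotating a regular polygon of Dirac masses traces a short closed curve in $\cP_p(\Omega)$ which is almost a geodesic. After magnification this curve becomes a line, and an input placed at the antipode prefers both ends of the line to its middle. We use one such input to show that a coalition which controls the aggregate along the line still does so after losing a member. That preferences with a dip conflict with the absence of veto power is known when the outcomes form an interval \cite{BS00}. The difficulty here is that the aggregate may leave the line, for instance by splitting atoms.

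\subsection{Strategy-proof aggregators of two inputs along a line}

In this subsection, $(\cX,\dist)$ is a metric space with an isometric embedding $c:\R\to\cX$. We say that $x'$ lies \emph{between} $x$ and $m$ if $\dist(x,m)=\dist(x,x')+\dist(x',m)$, and we make two assumptions.
\begin{enumerate}
\item[(H1)] If $x'\neq x$ lies between $x$ and $m$ and between $x$ and $m'$, and if $\dist(x',m)=\dist(x',m')$, then $m=m'$.
\item[(H2)] There is a uniformly convex and uniformly smooth Banach space $\cE$ with the following property. For every $m\in\cX$ there are $u,v\in\cE$, with $\|u\|=1$, such that
\begin{equation}
\label{eq:LiftOne}
\dist(m,c(s))=\|v-su\|\qquad\text{for all }s\in\R.
\end{equation}
Moreover, for every $t\in\R$ and every $w$ in the segment $[v,tu]$, there is an $x\in\cX$ with
\begin{equation}
\label{eq:LiftTwo}
\dist(x,m)\leq\|w-v\|\qquad\text{and}\qquad\dist(x,c(s))\leq\|w-su\|\quad\text{for all }s\in\R.
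\end{equation}
\end{enumerate}

The next lemma is the metric form of a standard observation on Euclidean mechanisms, see e.g.\ \cite{PSS93,Lin20}.

\begin{lem}[Obtuse angle at the aggregate]
\label{lem:Angle}
Assume \textnormal{(H1)}. Let $H:\cX^2\to\cX$ be exact and strategy-proof, and let $m=H(x,y)$. If $x'$ lies between $x$ and $m$, then $\dist(y,m)\leq\dist(y,x')$. Likewise, if $y'$ lies between $y$ and $m$, then $\dist(x,m)\leq\dist(x,y')$.
\end{lem}

\begin{proof}
Put $m':=H(x',y)$. Applying strategy-proofness at $x$ and then at $x'$, we obtain
\begin{equation*}
\dist(x,m)\leq\dist(x,m')\leq\dist(x,x')+\dist(x',m')\leq\dist(x,x')+\dist(x',m)=\dist(x,m).
\end{equation*}
Equality holds throughout. Hence $m'=m$, by (H1) if $x'\neq x$ and trivially otherwise. At the profile $(x',y)$, the second input could obtain $x'$ by reporting it, and so $\dist(y,m)\leq\dist(y,x')$. The other statement follows by symmetry.
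\end{proof}

\begin{prop}[Rigidity along a ray]
\label{prop:Ray}
Assume \textnormal{(H1)} and \textnormal{(H2)}. Let $H:\cX^2\to\cX$ be exact and strategy-proof, and put $m_t:=H(c(t),c(0))$. If
\begin{equation}
\label{eq:Escape}
\liminf_{t\to+\infty}\frac{\dist(c(0),m_t)}t\geq1,
\end{equation}
then $m_t=c(t)$ for every $t>0$.
\end{prop}

\begin{proof}
Let $\varphi(t):=\dist(c(t),m_t)$. We show that $\varphi(t)/t$ tends to $0$ at infinity and is nondecreasing on $(0,+\infty)$. Since $\varphi\geq0$, this proves the result.

Fix $t>0$, and let $u,v$ be associated with $m_t$ by (H2). If $w\in[v,tu]$, the point given by \eqref{eq:LiftTwo} lies between $c(t)$ and $m_t$, because of \eqref{eq:LiftOne}. Similarly, if $w\in[v,0]$, it lies between $c(0)$ and $m_t$. Lemma \ref{lem:Angle} therefore gives
\begin{align}
\|v\|&\leq\|w\|&&\text{for all }w\in[v,tu],\label{eq:AngleOne}\\
\|tu-v\|&\leq\|tu-w\|&&\text{for all }w\in[v,0].\label{eq:AngleTwo}
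\end{align}
By \eqref{eq:AngleOne}, the vectors $u$ and $v/t$ lie in the unit ball, and their midpoint has norm at least $\|v\|/t=\dist(c(0),m_t)/t$. Assumption \eqref{eq:Escape} and the uniform convexity of $\cE$ then imply that $\varphi(t)/t=\|u-v/t\|$ tends to $0$ as $t\to+\infty$.

By strategy-proofness, $\varphi(s)$ is the distance from $c(s)$ to the fixed set $H(\cX,c(0))$. Hence $\varphi$ is $1$-Lipschitz, and
\begin{equation}
\label{eq:Touch}
\varphi(s)\leq\dist(c(s),m_t)=\|su-v\|\qquad\text{for all }s,\text{ with equality at }s=t.
\end{equation}
Suppose that $\varphi$ is differentiable at $t$. If $\varphi(t)=0$, then $\varphi'(t)=0$. Otherwise, let $f\in\cE^*$ be the derivative of the norm at $tu-v$. It follows from \eqref{eq:Touch} that $\varphi'(t)=f(u)$. Taking $w=(1-\theta)v$ in \eqref{eq:AngleTwo} and letting $\theta\to0^+$ gives $f(v)\geq0$. Consequently,
\begin{equation*}
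\varphi(t)=f(tu-v)\leq t\,f(u)=t\,\varphi'(t).
\end{equation*}
The locally Lipschitz function $\varphi(t)/t$ thus has a nonnegative derivative almost everywhere, and is nondecreasing.
\end{proof}

\subsection{Blow-up of the Wasserstein space along rotating polygons}

We now place ourselves in the setting of Theorem \ref{thm:Impossible}. In the open ball where $\cD$ is dense, choose a measure $\bar\mu$ supported on finitely many interior points of $\Omega$. Let $Q$ have law $\bar\mu$, let $J$ be independent of $Q$ and uniform on $\{1,\ldots,N\}$, and put $e(\theta):=(\cos\theta,\sin\theta,0,\ldots,0)$. For $t\in\R$, we define
\begin{equation*}
C_N(t):=Q+\frac1N\,e\Big(\frac{2\pi J}N+\frac t{N^2}\Big),\qquad c_N(t):=\Law(C_N(t)),\qquad\dist_N:=N^3\,W_p.
\end{equation*}
We only consider $N$ so large that the balls of radius $1/N$ around the atoms of $\bar\mu$ lie in $\Omega$ and are more than $2/N$ apart. The curve $c_N$ has period $2\pi N$, and
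\begin{equation}
\label{eq:Chord}
\dist_N(c_N(s),c_N(t))=2N^2\sin\Big(\frac{\ell}{2N^2}\Big),\qquad\text{where }\ell:=\min_{k\in\Z}|s-t-2\pi Nk|.
\end{equation}
Indeed, rotating each polygon by the angle $\pm\ell/N^2$ sends one measure to the other and moves every atom by $\frac2N\sin(\ell/(2N^2))$. No two points of the respective supports are closer than this.

Let $(\cX_\infty,\dist)$ be the ultralimit of $(\cP_p(\Omega),\dist_N,c_N(0))$. By \eqref{eq:Chord}, the map $c(t):=[c_N(t)]$ is an isometric embedding of $\R$ into $\cX_\infty$. The antipode $c_N(\tau+\pi N)$ of $c_N(\tau)$ escapes to infinity, but its preferences survive in the function
\begin{equation}
\label{eq:DipDef}
h_\tau([\mu_N]):=\lim_{\cU}\Big(\dist_N\big(c_N(\tau+\pi N),\mu_N\big)-\dist_N\big(c_N(\tau+\pi N),c_N(\tau)\big)\Big).
\end{equation}
This function is well defined and $1$-Lipschitz on $\cX_\infty$. Applying \eqref{eq:Chord} with $\ell=\pi N-|t-\tau|$ and with $\ell=\pi N$, and using the mean value theorem, we get
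\begin{equation}
\label{eq:Dip}
h_\tau(c(t))=-|t-\tau|\qquad\text{for all }t,\tau\in\R.
\end{equation}

\begin{prop}[Geometry of the blow-up]
\label{prop:BlowUp}
The space $\cX_\infty$ and the line $c$ satisfy \textnormal{(H1)} and \textnormal{(H2)}, with $\cE$ the ultrapower of $L^p([0,1],\R^d)$.
\end{prop}

\begin{proof}
All couplings below are realized on the probability space $[0,1]$.

We start with (H1). Choose sequences that represent $x,x',m,m'$. By gluing, we find random variables $X_N,X_N',M_N,M_N'$ with these laws, such that $X_N'$ is optimally coupled with each of the other three. Consider the elements
\begin{equation*}
\xi:=[N^3(X_N'-X_N)],\qquad\zeta:=[N^3(M_N-X_N')],\qquad\zeta':=[N^3(M_N'-X_N')]
\end{equation*}
of $\cE$. Then $\xi\neq0$ and $\|\xi+\zeta\|\geq\dist(x,m)=\|\xi\|+\|\zeta\|$. By strict convexity, $\zeta=\|\zeta\|\,\xi/\|\xi\|$. The same holds for $\zeta'$, which has the same norm. Hence $\dist(m,m')\leq\|\zeta-\zeta'\|=0$.

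To prove (H2), let $m=[\mu_N]$. Since $C_N(0)$ determines $(Q,J)$, we can couple $(Q,J)$ with a variable $M_N$ of law $\mu_N$ in such a way that $(M_N,C_N(0))$ is optimal. Put
\begin{equation*}
V_N(s):=N^3(M_N-C_N(s)),\qquad v:=[V_N(0)],\qquad u:=[e'(2\pi J/N)].
\end{equation*}
Then $\|u\|=1$. Taylor's formula gives $|N^3(C_N(s)-C_N(0))-s\,e'(2\pi J/N)|\leq s^2/(2N^2)$, and so $[V_N(s)]=v-su$. In particular, $\dist(m,c(s))\leq\|v-su\|$. If $w=(1-\theta)v+\theta tu$ with $\theta\in[0,1]$, the point
\begin{equation*}
x:=\big[\Law\big((1-\theta)M_N+\theta\,C_N(t)\big)\big]
\end{equation*}
belongs to $\cX_\infty$ by convexity of $\Omega$. The same couplings show that it satisfies \eqref{eq:LiftTwo}.

It remains to prove that $\dist(m,c(s))\geq\|v-su\|$ for a fixed $s$. Only joint laws matter here, so we may enlarge the probability space. We glue to $M_N$ a second copy $(Q',J')$ of $(Q,J)$, with associated variables $C_N'(\cdot)$ and $V_N'(\cdot):=N^3(M_N-C_N'(\cdot))$, in such a way that $(M_N,C_N'(s))$ is optimal. Let $A_N$ be the event $\{(Q,J)\neq(Q',J')\}$. Outside $A_N$ we have $V_N(\cdot)=V_N'(\cdot)$, and everywhere
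\begin{equation}
\label{eq:Drift}
|V_N(s)-V_N(0)|\leq|s|\qquad\text{and}\qquad|V_N'(s)-V_N'(0)|\leq|s|.
\end{equation}
On $A_N$, we have $|V_N(0)-V_N'(0)|\geq2N^2\sin(\pi/N)\geq4N$. Since $V_N(0)$ and $V_N'(0)$ are bounded in $L^p$, it follows that $\Pb(A_N)\to0$.

The optimality of $(M_N,C_N(0))$ gives $\|V_N(0)\|_{L^p}\leq\|V_N'(0)\|_{L^p}$. These variables agree outside $A_N$, so the same inequality holds in $L^p(A_N)$. By \eqref{eq:Drift}, we deduce that
\begin{equation*}
\|V_N(s)\|_{L^p(A_N)}\leq\|V_N'(s)\|_{L^p(A_N)}+2|s|\,\Pb(A_N)^{1/p}.
\end{equation*}
Adding back the common part outside $A_N$ and using Minkowski's inequality, we obtain
\begin{equation*}
\|V_N(s)\|_{L^p}\leq\|V_N'(s)\|_{L^p}+2|s|\,\Pb(A_N)^{1/p}=\dist_N(\mu_N,c_N(s))+o(1).
\end{equation*}
Passing to the limit along $\cU$ completes the proof of \eqref{eq:LiftOne}.
\end{proof}

\subsection{Shrinking a decisive coalition}

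We can now combine the previous two subsections.

\begin{proof}[Proof of Theorem \ref{thm:Impossible}]
Suppose by contradiction that there are aggregators $F_N:\cD^n\to\cP_p(\Omega)$ with $\Reg(F_N)+\Frag(F_N)\leq N^{-4}$. For the metric $\dist_N$, their regret and fragility are at most $1/N$.

\emph{Step 1: limit aggregators.} A sequence that represents a point of $\cX_\infty$ converges to $\bar\mu$ for $W_p$. All but finitely many of its terms can thus be approximated within $N^{-4}$ by elements of $\cD$. We may therefore fix, for each $x\in\cX_\infty$, a representative $(x_N)$ with values in $\cD$. Likewise, for each $\tau>0$ we fix $z_N^\tau\in\cD$ with $W_p(z_N^\tau,c_N(\tau+\pi N))\leq N^{-4}$ for large $N$. Replacing $c_N(\tau+\pi N)$ with $z_N^\tau$ does not change the function \eqref{eq:DipDef}. For $x,y\in\cX_\infty$, define
\begin{align*}
G_j(x,y)&:=\big[F_N(\underbrace{x_N,\ldots,x_N}_{j},\underbrace{y_N,\ldots,y_N}_{n-j})\big]&&\text{for }0\leq j\leq n,\\
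H_j^\tau(x,y)&:=\big[F_N(\underbrace{x_N,\ldots,x_N}_{j-1},z_N^\tau,\underbrace{y_N,\ldots,y_N}_{n-j})\big]&&\text{for }1\leq j\leq n.
\end{align*}
If the entries $x_N$ were replaced with $y_N$, these aggregates would be within $1/N$ of $y_N$ for $\dist_N$, by the fragility bound. By Lemma \ref{lem:Switch}, they are therefore within $\dist_N(x_N,y_N)+(n+1)/N$ of $x_N$, and they do define points of $\cX_\infty$.

The fragility bound also shows that $G_n(x,y)=x$, that $G_0(x,y)=y$, and that $H_j^\tau$ is exact. Applying Lemma \ref{lem:Switch} to each of the two blocks shows that $H_j^\tau$ is strategy-proof. Finally, the three profiles that define $G_{j-1}$, $G_j$ and $H_j^\tau$ differ only in their $j$-th entry. Regarding $z_N^\tau$ as the true value of this entry, we get
\begin{equation}
\label{eq:FarInput}
h_\tau\big(H_j^\tau(x,y)\big)\leq\min\Big\{h_\tau\big(G_j(x,y)\big),\,h_\tau\big(G_{j-1}(x,y)\big)\Big\}.
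\end{equation}
Regarding $y_N$ as its true value instead, we get
\begin{equation}
\label{eq:NearInput}
\dist\big(y,G_{j-1}(x,y)\big)\leq\dist\big(y,H_j^\tau(x,y)\big).
\end{equation}

\emph{Step 2: downward induction.} Put $y:=c(0)$, and consider the statement
\begin{equation}
\label{eq:Decisive}
G_j(c(t),y)=c(t)\qquad\text{for all }t>0.
\end{equation}
It is true for $j=n$ and false for $j=0$. We reach a contradiction by showing that if it holds for some $j\geq1$, then it holds for $j-1$.

Fix $\tau>0$, and let $m_t:=H_j^\tau(c(t),y)$. For $t>\tau$, it follows from \eqref{eq:FarInput}, \eqref{eq:Decisive} and \eqref{eq:Dip} that $h_\tau(m_t)\leq\tau-t$. Since $h_\tau$ is $1$-Lipschitz and $h_\tau(y)=-\tau$, this gives
\begin{equation*}
\dist(y,m_t)\geq t-2\tau.
\end{equation*}
By Propositions \ref{prop:Ray} and \ref{prop:BlowUp}, we have $m_t=c(t)$ for all $t>0$. In particular, $H_j^\tau(c(\tau),y)=c(\tau)$.

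Now let $m:=G_{j-1}(c(\tau),y)$. From \eqref{eq:NearInput} we get $\dist(y,m)\leq\tau$, and from \eqref{eq:FarInput} we get $h_\tau(m)\geq h_\tau(c(\tau))=0$. Therefore
\begin{equation*}
1+\tau\leq h_\tau(m)-h_\tau(c(-1))\leq\dist(c(-1),m)\leq1+\dist(y,m)\leq1+\tau.
\end{equation*}
Hence $y$ lies between $c(-1)$ and $m$, and $\dist(y,m)=\tau$. The same is true with $c(\tau)$ in place of $m$, so that $m=c(\tau)$ by (H1). As $\tau>0$ was arbitrary, \eqref{eq:Decisive} holds for $j-1$.
\end{proof}

\begin{rem}[Concerning the scope of Theorem \ref{thm:Impossible}]
The constant $\varepsilon$ is not explicit. It has to depend on $n$, since Example \ref{ex:Medians} gives $\varepsilon\leq L/n$ on a $W_2$-ball of radius $L/6$. The proof uses the uniform convexity of $L^p$ and says nothing about $p=1$. It also leaves open whether an aggregator whose fragility is positive, but tends to zero as $n\to+\infty$, can be strategy-proof on a bounded set of measures.
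\end{rem}

\section{Strategy-proof aggregators on the line and for two inputs}
\label{section:Examples}

In this section, we give two constructions that delimit Theorem \ref{thm:Impossible}. The first shows that it fails for $d=1$, and consists in applying the generalized medians of Moulin \cite{Mou80} to quantile functions. Without regularization, this is one of the selections of the $W_1$-median studied in \cite{CCE24}.

\begin{prop}[Regularized medians on the line are strategy-proof]
\label{prop:Line}
Let $\Omega\subset\R$ be a closed interval, and let $p\in[1,+\infty)$, $\nu_0\in\cP_p(\Omega)$, $\blambda\in\Delta^n$ and $L\in(0,+\infty]$. There is a strategy-proof aggregator $F_L:\cP_p(\Omega)^n\to\cP_p(\Omega)$ with the following properties.
\begin{enumerate}
\item[$(a)$] If $L<+\infty$, changing inputs of total weight $\Lambda$ moves $F_L$ by at most $L\Lambda$. If in addition $p=2$, then $F_L(\bnu)$ minimizes $\frac1LW_2^2(\nu_0,\cdot)+\sum_i\lambda_iW_1(\nu_i,\cdot)$, and so it is the aggregator $\QrWm$ of \cite{BTZ26}.
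\item[$(b)$] With $n\geq3$ equal weights, $\Frag(F_L)=0$ if $L=+\infty$, or if $L>6\,\mathrm{diam}(\Omega)$.
\end{enumerate}
\end{prop}

\begin{proof}
For real numbers $x_0,\ldots,x_n$, put
\begin{equation*}
g(y):=\frac2L(y-x_0)+2\sum_{i\geq1\,:\,x_i\leq y}\lambda_i-1\qquad\text{and}\qquad q(x_0,\ldots,x_n):=\min\{y\in\R\,|\,g(y)\geq0\}.
\end{equation*}
The function $q$ is nondecreasing in each argument, and lies between the smallest and the largest of them. Applying it pointwise to the quantile functions of $\nu_0,\ldots,\nu_n$ thus gives, almost everywhere, the quantile function of a measure $F_L(\bnu)\in\cP_p(\Omega)$. Since $W_p$ is the $L^p$-distance between quantile functions, it suffices to check each claim for $q$.

Write $g(y)=g_i(y)+2\lambda_i\mathbf 1_{\{x_i\leq y\}}$, where $g_i$ does not depend on $x_i$. Let $\alpha:=\inf\{g_i\geq-2\lambda_i\}$ and $\beta:=\inf\{g_i\geq0\}$, which may be infinite. Then $q=\min\{\beta,\max\{\alpha,x_i\}\}$ is the point of $[\alpha,\beta]$ nearest to $x_i$, which proves strategy-proofness.

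Changing inputs of weight $\Lambda$ changes $g$ by at most $2\Lambda$, and hence $q$ by at most $L\Lambda$. Moreover, for $L<+\infty$, the function $g$ is the right derivative of $\frac1L(y-x_0)^2+\sum_i\lambda_i|y-x_i|$, so that $q$ is the unique minimizer of the latter. This proves $(a)$. Finally, under the assumptions of $(b)$, suppose that all arguments lie in $\Omega$ and that inputs of weight at least $2/3$ equal $x$. Then $g(x)>0$ and $g(y)<0$ for $y<x$, whence $q=x$.
\end{proof}

Let $n\geq3$ and $1<p<+\infty$, and consider the infimum of $\Gain(F)$ over all aggregators on $\cP_p([0,1]^d)$ with zero fragility. By Proposition \ref{prop:Line}, it equals $1$ when $d=1$. By Corollary \ref{cor:Impossible} and Theorem \ref{thm:Universal}, it belongs to $(1,19]$ when $d\geq2$.

The second construction shows that the conclusion of Corollary \ref{cor:Impossible}-$(a)$ cannot be strengthened to the existence of a dictator, as it is on the circle \cite{SV02}.

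\begin{prop}[A symmetric strategy-proof aggregator of two measures]
For every $d\geq1$, there is an exact and strategy-proof aggregator $H:\cP_2(\R^d)^2\to\cP_2(\R^d)$ such that $H(\mu,\nu)=H(\nu,\mu)$ for all $\mu,\nu$.
\end{prop}

\begin{proof}
Separating the first coordinate of the mean identifies $\cP_2(\R^d)$ isometrically with the $\ell^2$-product $\R\times\cY$. Here, $\cY$ is the geodesic space of measures for which this coordinate vanishes. Fix one geodesic for each unordered pair of points of $\cY$. For $x=(a,\xi)$ and $y=(b,\eta)$, let $D:=W_2(\xi,\eta)$ and
\begin{equation*}
H(x,y):=\begin{cases}
x&\text{if }a-b\geq D,\\
y&\text{if }b-a\geq D,\\
\big(\tfrac12(a+b+D),\zeta\big)&\text{otherwise,}
\end{cases}
\end{equation*}
where $\zeta$ is the point of the chosen geodesic at distance $\frac12(b-a+D)$ from $\xi$. This map is exact and symmetric. Whatever $x$ is, $H(x,y)$ belongs to the cone
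\begin{equation*}
\Gamma(y):=\big\{(t,\sigma)\in\R\times\cY\;\big|\;t-b\geq W_2(\sigma,\eta)\big\}.
\end{equation*}
By symmetry, it is enough to show that $H(x,y)$ is a point of $\Gamma(y)$ nearest to $x$.

This is clear in the first case. For the other two, let $(t,\sigma)\in\Gamma(y)$ and $s:=W_2(\sigma,\eta)$, so that $t-a\geq b-a+s$ and $W_2(\xi,\sigma)\geq|D-s|$. In the second case, the squared distance from $x$ to $(t,\sigma)$ is at least
\begin{equation*}
(b-a+s)^2+(D-s)^2\geq(b-a)^2+D^2,
\end{equation*}
which is the squared distance from $x$ to $y$. In the third case, we have $(t-a)+W_2(\xi,\sigma)\geq b-a+D>0$. The distance from $x$ to $(t,\sigma)$ is then at least $(b-a+D)/\sqrt2$, and this value is attained at $H(x,y)$.
\end{proof}

\end{document}
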